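\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{A Cube-Root Law for the Memory Needed to Compute\\ Joint CDFs of Order Statistics in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint CDF of $n$ uniform order statistics is used to combine ranked lists, and Thiagarajan proposed computing it by a recursion that reads the thresholds once and carries two numbers. We determine how far any method of this kind can go. Approximating the joint CDF within a constant factor in one pass requires $\Omega(n^{1/3})$ bits, even with randomization. A continuous recursion carrying a bounded number of real values is sometimes wrong by a factor $e^{\Omega(n)}$. The exponent $1/3$ is optimal: we give a deterministic one-pass algorithm with relative error $\varepsilon$ whose memory is $n^{1/3}$ up to logarithmic factors. Linear recursions cannot reach this bound, since they need $\Omega(\sqrt n)$ registers.
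\end{abstract}

\section{Introduction}

When ranked lists are merged through order statistics, each element receives a sorted list of $n$ thresholds and is scored by the probability that $n$ uniform order statistics lie below them. The same probability underlies one-sided goodness-of-fit tests. The scores of interest can be extremely small, so comparing them requires control of relative error.

The thresholds arrive in increasing order, and it is natural to process them by a recursion that updates a small state after each one. The known correct recursions carry on the order of $n$ numbers, while Thiagarajan \cite{T} proposed one that carries two. We show that the memory actually required is $n^{1/3}$, up to logarithmic factors. Section 4 proves the lower bound and Section 5 gives the matching algorithm.

The exponent has a geometric source. Suppose that the thresholds trace a polygon with $B$ corners. Each side then spans about $n/B$ indices and each corner turns by an angle of about $1/B$. Moving one corner changes the logarithm of the probability by about $(n/B)B^{-2}$, so about $n^{1/3}$ corners can be detected separately.

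\section{Definition}

For a list $R=[r_1,\dots,r_n]$ with $0<r_1\le\dots\le r_n$, let
\[
V(R)=\operatorname{vol}\{0\le s_1\le\dots\le s_n:\ s_i\le r_i\text{ for all }i\}.
\]
Inputs satisfy $r_n\le1$, and then $n!\,V(R)$ is the joint CDF. The function $V$ is monotone and homogeneous of degree $n$, so we rescale lists freely in proofs. A \textbf{$K$-approximation}, for $K\ge1$, is a number in $[V/K,KV]$. A list has \textbf{$\beta$ bits} if its entries are multiples of $2^{-\beta}$.

A \textbf{one-pass algorithm} knows $n$ and reads $r_1,\dots,r_n$ once, in order. If it is randomized, it must succeed with probability at least $2/3$ on each input. A \textbf{recursion of width $w$} has states $\sigma_i=\Phi_i(\sigma_{i-1},r_i)\in\mathbb R^w$ that depend continuously on $r_1,\dots,r_i$, and it outputs an arbitrary function of $\sigma_n$. It is \textbf{linear} if the output and each $\Phi_i(\cdot,r)$ are linear in the state. The initial state and all these maps may depend on $n$.

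We use the standard Poisson description of $V$. Under $\PP_z$, let $N$ be a Poisson process of rate $z$. Put
\[
k(t)=\#\{i:r_i\le t\},\qquad A_T=\{N(u)\ge k(u)\text{ for all }u\le T\}.
\]
For $T\le t$, define $a_{T,t}$ by $\PP_z(A_T,\,N(t)=j)=e^{-zt}z^ja_{T,t}(j)$, and write $a_t=a_{t,t}$. These numbers do not depend on $z$. The sequence $a_0$ is the unit mass at $0$, we have $V(R)=a_{r_n}(n)$, and
\begin{align}
a_{T,t}(j)&=\sum_{m\le j}a_T(m)\frac{(t-T)^{j-m}}{(j-m)!},\label{conv}\\
a_t(j)&=\mathbf 1[j\ge k(t)]\,a_{T,t}(j)\qquad\text{if no $r_i$ lies in }(T,t).\label{cut}
\end{align}
Convolution and truncation preserve log-concavity, so every $a_{T,t}$ is log-concave. We often use the resulting \textbf{unimodality}: a term is at least the smaller of any two terms on opposite sides of it. The event $A_T$ is increasing in the independent increments of $N$. By Harris's inequality \cite{H}, conditioning on $A_T$ therefore stochastically increases each increment.

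We write $X\asymp Y$ when $X/Y$ lies between positive absolute constants, and $\Poi(\mu)$ for a Poisson variable of mean $\mu$.

\section{Previous Methods of Computation}

Stuart et al.\ \cite{St} used $V$ to combine rankings, and Aerts et al.\ \cite{Ae} evaluated it in $O(n^2)$ operations. Earlier methods include Steck's determinant \cite{Ste} and No\'e's recursion \cite{No}; see also \cite{SD}. Equations \eqref{conv} and \eqref{cut} are the method of Khmaladze and Shinjikashvili \cite{KS}, accelerated in \cite{MN,Mo}. All of these hold $\Omega(n)$ numbers.

Writing $V_i=V([r_1,\dots,r_i])$, Thiagarajan \cite[eq.~(18)]{T} proposed
\begin{equation}\label{two}
V_i=r_iV_{i-1}-\tfrac12r_{i-1}^2V_{i-2},\qquad V_0=1,\quad V_1=r_1.
\end{equation}
This is a linear recursion of width two, with state $(V_i,\frac12r_i^2V_{i-1})$. It is not correct: on $[1,1,1]$ it returns $0$, whereas $V=1/6$. The derivation uses the fact that $V_i$ is affine in $r_i$, which holds for $r_i\ge r_{i-1}$, and then integrates the affine expression from $0$. This leaves open whether another short recursion could succeed, at least approximately.

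We know of no earlier memory lower bound for $V$, and of no one-pass algorithm that guarantees small relative error in sublinear memory. The nearest streaming results we know concern products of probabilities \cite{Lo} and approximate convex hulls \cite{Bl}. Several of our tools are borrowed. We use the indexing bound of \cite{KNR}, and the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{DHM}. Storing moments on cells comes from the fast Gauss transform \cite{GS}, and keeping summaries of geometrically increasing age is in the spirit of \cite{DGIM}. The scales $n^{1/3}$ and $n^{2/3}$ are familiar from Brownian motion conditioned to avoid a curved barrier \cite{FS}.

\section{Limits of One-Pass Computation}

Let $B\ge1$ and $\ell=\lfloor n/(4B)\rfloor$. For $x\in[1,2]^B$ and $1\le b\le B$, put
\[
\gamma_b=6(B+b),\qquad \Delta_{2b-1}=\gamma_b-x_b,\qquad\Delta_{2b}=\gamma_b+x_b,\qquad\Gamma_b=\gamma_b+3,
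\]
and let $t_i=\Delta_1+\dots+\Delta_i$. Consecutive gaps satisfy $\Delta_{i+1}-\Delta_i\in[2,4]$, and $t_{2b}$ does not depend on $x$.

The prefix $P_x$ consists of $\ell$ copies of each of $t_1,\dots,t_{2B}$. The suffix $S_b$ consists of $n-2B\ell$ copies of
\[
u_b=t_{2b}+(n-2b\ell)\Gamma_b/\ell,
\]
and does not depend on $x$. Their concatenation $P_x+S_b$ is sorted, because $u_b-t_{2b}>24B(B-b)\ge t_{2B}-t_{2b}$. Let $W_b(x)=V(P_x+S_b)$ and $W_0=1$. Two consecutive suffixes isolate one coordinate of $x$.

\begin{lemma}\label{read}
There is an absolute constant $C_0$ such that, if $\ell\ge C_0B^2$, then
\[
W_b(x)/W_{b-1}(x)\asymp\kappa_b\,(\gamma_b^2-x_b^2)^\ell\qquad(1\le b\le B),
\]
where $\kappa_b>0$ does not depend on $x$.
\end{lemma}

\begin{proof}
Let $G_i(z)=\sum_{g\ge0}a_{t_i}(i\ell+g)z^g$, and let $\nu_i^z$ be the distribution of $g$ proportional to the summands. For an integer $D\ge1$, put $\phi_D(y)=D^yD!/(D+y)!$, with value $0$ for $y<-D$. Then $\phi_D\le1$, and $\phi_D(y)\ge c_0$ for $|y|\le\sqrt D$, where $c_0>0$ is absolute. Equation \eqref{conv} gives
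\begin{equation}\label{step}
a_{t_i,\,t_i+D/z}(i\ell+D+y)=\frac{(D/z)^D}{D!}\,z^{-y}\,G_i(z)\;\mathbb E_{g\sim\nu_i^z}\,\phi_D(y-g).
\end{equation}
Put $z_i=\ell/\Delta_i$ and $Y_i=G_{i-1}(z_i)\Delta_i^\ell/\ell!$. We claim that for $1\le i\le2B$ and $z=\ell/\Delta$ with $\Delta-\Delta_i\in[1,4]$,
\begin{equation}\label{claim}
\nu_i^z([0,\sqrt\ell])\ge\tfrac12\qquad\text{and}\qquad G_i(z)\asymp BY_i.
\end{equation}
The distribution $\nu_{i-1}^{z_i}$ gives mass at least $1/2$ to $[0,\sqrt\ell]$, trivially for $i=1$ and by induction otherwise. Apply \eqref{step} at $t_{i-1}$, with $D=\ell$ and rate $z_i$. For $y\ge0$ we obtain
\[
a_{t_i}(i\ell+y)z^y=Y_i\,\rho^yf(y),\qquad\rho=\Delta_i/\Delta,
\]
where $0\le f\le1$, and $f(y)\ge c_0/2$ for $y\le\sqrt\ell$. Since $1-\rho\asymp1/B$, a large $C_0$ ensures $\rho^{\sqrt\ell}\le c_0/4$. The sum of $\rho^yf(y)$ over $y>\sqrt\ell$ is then at most $c_0/(4(1-\rho))$. The sum over $y\le\sqrt\ell$ lies between this quantity and $1/(1-\rho)$. This proves \eqref{claim}, with constants independent of $i$. In particular,
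\begin{equation}\label{ratio}
Y_{i+1}/Y_i\asymp B\Delta_{i+1}^\ell/\ell!.
\end{equation}

Now take $i=2b$, $D=n-2b\ell\ge\ell$, $z=\ell/\Gamma_b$ and $y=0$ in \eqref{step}. We obtain $W_b(x)$ by inserting a factor $p(g)$ in the expectation. Here $p(g)$ is the probability that the constraints after $t_{2b}$ hold, given $N(t_{2b})=2b\ell+g$ and $N(u_b)=n$. Moving $g$ arrivals to the start of the interval can only help, so $p(g)\ge p(0)$ for $g\le D$.

For $g=0$, the number of arrivals in $(t_{2b},t_{2b+d}]$ is binomial. Since $\Delta_{2b+e}\ge\Gamma_b+2e-1$ for $e\ge1$, its mean lies between $d\ell+d^2\ell/\Gamma_b$ and $3d\ell$. By Chebyshev's inequality, it falls below $d\ell$ with probability at most $3\Gamma_b^2/(\ell d^3)$. Summing over $d$ gives $p(0)\ge1/2$ for large $C_0$.

By \eqref{claim}, the modified expectation therefore lies in $[c_0/4,1]$, and $W_b(x)\asymp BY_{2b}(D/z)^D/D!$. Only $Y_{2b}$ depends on $x$ here. Since $\Delta_{2b-1}\Delta_{2b}=\gamma_b^2-x_b^2$, two applications of \eqref{ratio} finish the proof. For $b=1$, use one application and $Y_1=\Delta_1^\ell/\ell!$.
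\end{proof}

\begin{theorem}\label{lower}
There is an absolute $c>0$ such that the following holds with $B=\lfloor c\,(n/\ln 2K)^{1/3}\rfloor$. Every recursion that $K$-approximates $V$ has width at least $B$. Every randomized one-pass algorithm that $K$-approximates $V$ uses $\Omega(B)$ bits, even on lists of $\lceil2\log_2n\rceil+4$ bits.
\end{theorem}

\begin{proof}
Assume $B\ge1$. For small $c$ we have $\ell/B^2\ge\ln(2K)/(8c^3)$, and Lemma \ref{read} applies. Also,
\[
\left(\frac{\gamma_b^2-1}{\gamma_b^2-4}\right)^{\ell}\ge\exp\frac{\ell}{48B^2},
\]
which exceeds any prescribed constant times $K^4$ when $c$ is small. Hence $K$-approximations of $W_b$ and $W_{b-1}$ distinguish $x_b=1$ from $x_b=2$, whatever values in $[1,2]$ the other coordinates take.

Suppose a recursion has width less than $B$. Its state after $P_x$ is a continuous function of $x$ on the boundary of $[1,2]^B$, which is a sphere of dimension $B-1$. By the Borsuk--Ulam theorem, two antipodal points give the same state, and hence the same output after every suffix. In some coordinate these points take the values $1$ and $2$, a contradiction.

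For algorithms we use the indexing bound \cite{KNR}: a randomized message about a string of $B$ bits, from which any requested bit can be recovered with probability $2/3$, has length $\Omega(B)$. Given $x\in\{1,2\}^B$, run a constant number of independent copies of the algorithm on $P_x$ and send their states. The receiver continues them with $S_b$ and, if $b>1$, separately with $S_{b-1}$. The median outputs reveal $x_b$ with probability at least $2/3$.

Finally, for such $x$, multiplying all entries by $\ell$ makes them integers at most $15Bn<16n^2$. Dividing by a common power of two gives lists of the stated precision.
\end{proof}

Thus a recursion of width $w$ cannot guarantee a factor better than $\frac12\exp(\Omega(n/w^3))$. Linear recursions such as \eqref{two} obey a stronger bound.

\begin{theorem}\label{linear}
There is an absolute $c>0$ such that every linear recursion that $K$-approximates $V$ has width at least $B=\lfloor c\,(n/\ln2K)^{1/2}\rfloor$.
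\end{theorem}

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $D=n-k$. For $1\le i,j\le B$, take $k$ copies of $s=1+i/B$ followed by $D$ copies of $u=6+j/B$. The $B\times B$ matrix of outputs factors through the state after $k$ entries, so its rank is at most the width. The true value is
\[
\sum_{m=k}^n\frac{s^m(u-s)^{n-m}}{m!\,(n-m)!}.
\]
Each term is at most half the preceding one, so the sum is between one and two times its first term.

Write $u-s=5(1+y)$ with $y=(j-i)/(5B)$. Divide the $(i,j)$ output by $s^k5^De^{Dy}/(k!\,D!)$, which only rescales rows and columns. For $|y|\le1/5$ we have $(1+y)e^{-y}\le e^{-y^2/3}$. The diagonal entries are now at least $1/K$, and the others lie in $[0,\,2Ke^{-n(i-j)^2/(150B^2)}]$. For small $c$ the matrix is strictly diagonally dominant, so it has rank $B$.
\end{proof}

\section{Matching Method of Computation}

\begin{theorem}\label{upper}
For $n\ge2$, $\beta\ge1$ and $0<\varepsilon\le1/2$, a deterministic one-pass algorithm $(1+\varepsilon)$-approximates $V$ on all lists of $\beta$ bits using $O(n^{1/3}\log^5(n\beta/\varepsilon))$ bits, including workspace. Its running time is polynomial in $n$, $\beta$ and $1/\varepsilon$.
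\end{theorem}

We follow \eqref{conv} and \eqref{cut} without storing $a_t$. For each small range of rates $z$, we store a sketch of the window on which $a_t(m)z^m$ is concentrated. The main sketches are renewed only while paths of rate $z$ still touch the boundary. The key estimate is that a window can be wide only if nearby rates were last renewed at very different times. These time differences telescope.

\subsection{Preliminary estimates}

Rescale so that the $r_i$ are integers in $[1,2^\beta]$. Let $\eta=(\varepsilon/(n\beta))^{C_1}$ and $L=\ln(1/\eta)$. Here $C_1$ is a sufficiently large constant, on which the implied constants below do not depend.

If $L>n$, store the entries to $O(L)$ significant bits and evaluate \eqref{conv} and \eqref{cut} directly, using $O(nL)=O(L^2)$ bits. The rounding is harmless by monotonicity and homogeneity. We may thus assume $L\le n$, so that $n$ is large. Fix powers of two $M\in[100n,200n)$ and $H\in[n^{1/3},2n^{1/3})$.

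\begin{lemma}\label{basic}
Let $0\le T\le t$, $t>0$ and $k=k(T)$.
\begin{enumerate}
\item[(a)] For $0\le u\le t$ and $d\ge0$, $\ \PP_z(N(u)\le k,\ N(t)\ge k+d\mid A_T)\le\PP(\Poi(z(t-u))\ge d)$.
\item[(b)] Under $\PP_z(\cdot\mid A_T)$, the event $N(t)=k$ has probability at least $e^{-zt}$. If $zt\le2M$, some value of $N(t)$ has probability at least $1/(8M)$. If $zt\le M/2$, then $N(t)>M$ has probability at most $\eta^4$.
\item[(c)] For $k\le j\le M$, the \textbf{saddle rate} $z=a_{T,t}(j)/a_{T,t}(j+1)$ satisfies $1/2\le zt\le M+1$ and $\PP_z(N(t)=j\mid A_T)\ge1/(8M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the later of $u$ and the $k$th arrival, taking $\tau=u$ if $k=0$. The event $A_T\cap\{N(u)\le k\}$ is determined by time $\tau$, and on it $N(\tau)=k$. The strong Markov property gives (a).

With $u=0$, we see that $N(t)-k$ is nonnegative and stochastically at most $\Poi(zt)$. Part (b) follows, using Markov's inequality for the second assertion and a Chernoff bound with $L\le n$ for the third.

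For (c), note that $j!\,a_{T,t}(j)/t^j=\PP(A_T\mid N(t)=j)$ is nondecreasing in $j$, so $zt\le j+1$. By log-concavity, both $j$ and $j+1$ are modes of $N(t)$ under $\PP_z(\cdot\mid A_T)$. In particular the value $k$ has probability at most $1/2$. The remaining claims follow from (b).
\end{proof}

\subsection{Sketches}

Let $b$ be a nonzero, nonnegative sequence on $\{0,\dots,M\}$, and let $\pi^z$ be the distribution proportional to $b(m)z^m$. It increases stochastically with $z$. Given a power of two $h\le H$, write $\zeta_c=2^{c/h}$ for $c\in\mathbb Z$.

The \textbf{$(h,c)$-sketch} of $b$ is defined as follows. Let $m_-$ be the largest integer with $\pi^{\zeta_c}(m<m_-)\le\eta$, and let $m_+$ be the smallest with $\pi^{\zeta_{c+1}}(m>m_+)\le\eta$. Split the \textbf{window} $[m_-,m_+]$ into \textbf{cells} of $h$ consecutive integers, the last possibly shorter. For a cell starting at $m_0$, store
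\[
\mu_d=\sum_{m\in\text{cell}}b(m)\,\zeta_c^m\Big(\frac{m-m_0}h\Big)^d,\qquad0\le d\le2L.
\]
Passing from $\zeta_{c+2}$ to $\zeta_{c+1}$ multiplies the odds of $\{m>m^*+d\}$ against $\{m\le m^*\}$ by at most $2^{-d/h}$. This and the symmetric statement give, for any integer $m^*$,
\begin{equation}\label{tilt}
\begin{aligned}
\pi^{\zeta_{c+2}}(m\le m^*)\ge\eta^3&\ \Longrightarrow\ m_+\le m^*+O(hL),\\
\pi^{\zeta_{c-1}}(m\ge m^*)\ge\eta^3&\ \Longrightarrow\ m_-\ge m^*-O(hL).
\end{aligned}
\end{equation}

\begin{lemma}\label{eval}
Let $z\in[\zeta_c,\zeta_{c+1}]$, $j\in\mathbb Z$ and $D\ge0$, and suppose that $h=1$ or $D\ge h^2$. The sketch determines
\[
Z=\sum_mb(m)z^m\qquad\text{and}\qquad Y=\sum_mb(m)z^m\,\PP(\Poi(D)=j-m)
\]
with additive error $O(\eta Z)$, even if each $\mu_d$ has relative error $\eta$.
\end{lemma}

\begin{proof}
Terms outside the window contribute at most $2\eta Z$. If $h=1$, the others are stored individually. Otherwise, Fourier inversion shows that a cell contributes
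\[
(z/\zeta_c)^{m_0}\sum_{m\in\text{cell}}b(m)\zeta_c^m\,f\Big(\frac{m-m_0}h\Big)
\]
to $Y$, where $f$ is the entire function
\begin{equation}\label{fourier}
f(\xi)=\frac{(z/\zeta_c)^{h\xi}}{2\pi}\int_{-\pi}^{\pi}\exp\big(D(e^{i\theta}-1)-i\theta(j-m_0-h\xi)\big)\,d\theta.
\end{equation}
For $|\xi|\le2$, we have $|f(\xi)|\le4\max_\theta\exp(-2D\theta^2/\pi^2+2h|\theta|)\le4e^5$. Its Taylor coefficients therefore satisfy $f_d=O(2^{-d})$.

The contribution of the cell is $(z/\zeta_c)^{m_0}\sum_{d\ge0}f_d\mu_d$. Here $0\le\mu_d\le\mu_0$, and $(z/\zeta_c)^{m_0}\mu_0$ is at most the contribution of the cell to $Z$. Truncating at $d=2L$ and perturbing the moments thus cost $O(\eta Z)$ over all cells. For $Z$, use $f(\xi)=(z/\zeta_c)^{h\xi}$.
\end{proof}

\subsection{Tables}

A \textbf{grid point} is a number in $[1/2,r_n]$ with at most $\log_2M$ significant binary digits. The \textbf{steps} are the grid points and the distinct $r_i$. There are $O(M\beta)$ steps, and the algorithm visits them in increasing order. It knows $k(t)$ by reading one entry ahead.

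At step $t$ it defines approximations $\tilde a_t(j)$ for $0\le j\le M$, equal to zero for $j<k(t)$. We put $\tilde a_0=a_0$. In this subsection we assume the following invariant, which is proved by induction in the next one:
\begin{equation}\label{inv}
\tfrac12a_T(j)\le\tilde a_T(j)\le2a_T(j)\qquad\text{for all steps $T$ so far and all }j\le M.
\end{equation}

The \textbf{table} of step $t$ holds one $(h,c)$-sketch for each power of two $h\le H$ and each $c$ with $1/8\le2^{c/h}t\le2M$. Each sketch has a \textbf{date}.
\begin{itemize}
\item For $h<H$, it is the sketch of $\tilde a_t$ with the terms above $k(t)+C_2h^2L$ set to zero, where $C_2$ is a large absolute constant. Its date is $t$.
\item For $h=H$, call $c\in\mathbb Z$ \textbf{due} at step $u$ if $\zeta_cu\le M/8$ and the sequence $b=\tilde a_u$ has $\pi^{\zeta_c}(k(u))\ge\eta$. Let $T_c$ be the last step $u\le t$ at which $c$ is due, or $0$ if there is none. The table holds the sketch of $\tilde a_{T_c}$, with date $T_c$.
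\end{itemize}
If $c+1$ is due then so is $c$, and hence $T_{c+1}\le T_c$. A sketch with $h=H$ that is not due is copied from the preceding table. This is always possible after the first step: an index newly entering the range has $\zeta_ct<1/4$, so it is due by Lemma \ref{basic}(b).

\begin{lemma}\label{due}
Let $h=H$, and let $T_c$ be as defined at step $t$.
\begin{enumerate}
\item[(a)] $\PP_{\zeta_c}(N(T_c)=k(T_c)\mid A_{T_c})\ge\eta/8$.
\item[(b)] If $T_c\le T\le t$, $z\ge\zeta_c$ and $zT\le2M$, then $\PP_z(A_T\mid A_{T_c})\ge1-4n^2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial if $T_c=0$. Otherwise it follows from \eqref{inv} and the last assertion of Lemma \ref{basic}(b).

For (b), let $u\in(T_c,T]$ be an entry of $R$, and put $\chi(z)=\PP_z(N(u)=k(u)\mid A_u)$. This is nonincreasing in $z$. If $\zeta_cu\le M/8$, then $\chi(\zeta_c)\le4\eta$ by \eqref{inv}, because $c$ is not due at $u$. Otherwise Harris's inequality gives $\chi(\zeta_c)\le\PP(\Poi(M/8)\le n)\le\eta$. In both cases $\chi(z)\le4\eta$.

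Let $u'$ be the step before $u$, and consider the law of $N(u)$ under $\PP_z(\cdot\mid A_{u'})$. Its restriction to $[k(u),\infty)$ is proportional to the law given $A_u$. By Lemma \ref{basic}(b), some value above $k(u)$ is more likely than $k(u)$. Unimodality then shows that each value below $k(u)$ has probability at most $4\eta$. Thus $\PP_z(A_u^{\mathsf c}\mid A_{u'})\le4n\eta$, and we sum over at most $n$ choices of $u$.
\end{proof}

\begin{lemma}\label{size}
Every table has $O(HL^2)$ cells.
\end{lemma}

\begin{proof}
For each $h$ there are $O(hL)$ indices $c$. First let $h<H$, and let $m_c$ be a mode of $\pi^{\zeta_c}$. Its mass is at least $1/(M+1)$, so by \eqref{tilt} window $c$ has length at most $m_{c+2}-m_{c-1}+O(hL)$. The differences telescope to at most $3C_2h^2L$. This gives $O(hL^2)$ cells, and $O(HL^2)$ after summing over $h$.

Now let $h=H$. A sketch of date $0$ has one cell. For any other, put
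\[
T=T_c,\qquad T'=T_{c+2},\qquad z=\zeta_{c+2},\qquad\lambda_c=z(T-T').
\]
We show that its window has length $O(\lambda_c/H+HL)$. Since $c$ is due at $T$, we have $zT\le M/2$. By \eqref{inv} and Lemma \ref{basic}(b), for each rate $y\le z$ and each set $E$,
\begin{equation}\label{compare}
\tfrac14\big(\PP_y(N(T)\in E\mid A_T)-\eta^4\big)\le\pi^y(E)\le8\,\PP_y(N(T)\in E\mid A_T).
\end{equation}
Choose $v=O(\sqrt{\lambda_cL}+L)$ so that a Poisson variable of mean at most $\lambda_c$ deviates from its mean by $v$ or more with probability at most $\eta^4$. Define
\[
F(y)=\max_{T'\le u\le T}\big(k(u)+y(T-u)\big).
\]

For the lower end of the window, let $u$ attain $F(\zeta_c)$. On $A_T$ we have $N(T)\ge k(u)+N(T)-N(u)$. Harris's inequality gives $\PP_{\zeta_c}(N(T)\le F(\zeta_c)-v\mid A_T)\le\eta^4$. By \eqref{compare}, $m_-\ge F(\zeta_c)-v$.

For the upper end, put $m^*=\lceil F(z)+v\rceil$ and $\PP'=\PP_z(\cdot\mid A_{T'})$. Under $\PP'$ the increments after $T'$ are unconditioned, and
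\begin{equation}\label{three}
\PP'(A_T)\ge\tfrac34,\qquad\PP'(N(T)\le m^*)\ge\frac\eta{16},\qquad\PP'(A_T^{\mathsf c},\ N(T)\ge m^*)\le n\eta^4.
\end{equation}
The first bound is Lemma \ref{due}(b) for the index $c+2$. The second follows from Lemma \ref{due}(a) and $m^*\ge k(T')+\lambda_c+v$. For the third, a violation at an entry $u\in(T',T]$, together with $N(T)\ge m^*$, forces $N(T)-N(u)>z(T-u)+v$.

If $\PP'(N(T)>m^*)\le1/2$, then $\PP'(A_T,\,N(T)\le m^*)\ge1/4$. Otherwise, recall that $\PP'(N(T)>M)\le\eta^4$. There is then a value above $m^*$, and by \eqref{three} a value at most $m^*$, each of probability at least $\eta/(20M)$. By unimodality $m^*$ has at least this probability, so
\[
\PP'(A_T,\ N(T)=m^*)\ge\eta/(20M)-n\eta^4\ge\eta^2.
\]
In either case $\PP_z(N(T)\le m^*\mid A_T)\ge\eta^2$. Now \eqref{compare} and \eqref{tilt} give $m_+\le m^*+O(HL)$.

We have $F(z)-F(\zeta_c)\le(z-\zeta_c)(T-T')\le2\lambda_c/H$ and $\sqrt{\lambda_cL}\le\lambda_c/H+HL$. The window thus has the claimed length, and it contains $O(\lambda_c/H^2+L)$ cells. Finally,
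\[
\sum_c\lambda_c\le\frac{8M}t\sum_c(T_c-T_{c+2})\le16M.
\]
The total number of cells is $O(M/H^2+HL^2)=O(HL^2)$.
\end{proof}

\subsection{Advancing one step}

At step $t$ we \textbf{keep} the table of the preceding step. We also keep the table of each grid point $T\in[t/2,t)$ that is an integer multiple of some $y=2^e$, $e\in\mathbb Z$, with $t-T\le2y$. A table that fails these conditions fails them at all later steps and is discarded. There are $O(\log M)$ possibilities for the largest such $y$, and each accounts for at most two points. Hence $O(L)$ tables are kept.

\begin{lemma}\label{past}
Let $t\ge1$ be a step and $k(t)\le j\le M$. There is a kept step $T$ such that $a_{T,t}(j)\le e^{O(L\eta)}a_t(j)$ and
\[
j-k(T)=O\big(z(t-T)+L\big),\qquad\text{where }z=a_{T,t}(j)/a_{T,t}(j+1).
\]
\end{lemma}

\begin{proof}
List the kept steps as $U_0>\dots>U_q$, and put $U_{q+1}=0$. We first check that
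\begin{equation}\label{lag}
t-U_{i+1}\le8\max(t-U_i,\ t/M)\qquad(0\le i\le q).
\end{equation}
Let $y$ be the least power of two that is at least this maximum. If $y>t/4$, the inequality is immediate. Otherwise the multiple of $y$ in $[t-2y,t-y)$ is a kept grid point below $U_i$, which proves it.

By \eqref{cut}, $a_t(j)=a_{U_0,t}(j)$. Take the least $i<q$ with $a_{U_{i+1},t}(j)>(1+\eta)a_{U_i,t}(j)$, or $i=q$ if there is none. Put $T=U_i$, $u=U_{i+1}$, $k=k(T)$ and $S=a_{T,t}(j)$. Then $S\le(1+\eta)^qa_t(j)$. We claim that
\begin{equation}\label{touch}
\PP(N(u)\le k\mid A_T,\ N(t)=j)\ge\eta/M.
\end{equation}
This is trivial if $u=0$. Otherwise consider the log-concave sequence $\nu(m)=a_u(m)(t-u)^{j-m}/(j-m)!$ on $0\le m\le j$, whose sum exceeds $(1+\eta)S$. A path in $A_u$ with $N(u)\ge k$ lies in $A_T$. Therefore
\[
\nu(m)/S=\PP(N(u)=m\mid A_T,\ N(t)=j)\qquad\text{for }m\ge k,
\]
and consequently $\sum_{m<k}\nu(m)>\eta S$. If $\sum_{m>k}\nu(m)\le S/2$, then \eqref{touch} holds. If not, unimodality gives $\nu(k)\ge\eta S/M$, and it holds again.

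By \eqref{touch} and Lemma \ref{basic}(c), $\PP_z(N(u)\le k,\,N(t)=j\mid A_T)\ge\eta^2$. By Lemma \ref{basic}(a), this probability is at most $e^{z(t-u)}2^{-(j-k)}$. Hence $j-k=O(z(t-u)+L)$. Now apply \eqref{lag} and $zt\le M+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $t<1$, set $\tilde a_t(j)=t^j/j!$. For $t\ge1$ and $k(t)\le j\le M$, examine each sketch in each kept table, omitting those whose cutoff $k(T)+C_2h^2L$ is below $j$ when $h<H$. Let $T^*$ be its date. For each $z\in[\zeta_c,\zeta_{c+1}]$ of the form $2^{i/M^2}$, $i\in\mathbb Z$, put $D=z(t-T^*)$. If $h=1$ or $D\ge h^2$, compute $Y$ and $Z$ by Lemma \ref{eval}. When the computed ratio $Y/Z$ is at least $M^{-2}$, call the computed value of
\[
e^Dz^{-j}Y=\sum_{m\le j}\tilde a_{T^*}(m)\frac{(t-T^*)^{j-m}}{(j-m)!}
\]
a \textbf{candidate}. Define $\tilde a_t(j)$ to be the least candidate.

Suppose all earlier approximations are correct within a factor $e^E\le2$. By Lemma \ref{eval}, each candidate is within a factor $e^{E+O(M^2\eta)}$ of its $a_{T^*,t}(j)$. Dropping constraints increases probability, so $a_{T^*,t}(j)\ge a_t(j)$. Thus no candidate is too small, and it remains to find one that is not too large.

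Take $T$ and $z$ from Lemma \ref{past}. Let $h\le H$ be the largest power of two with $h^2\le\max(1,z(t-T))$, and choose $c$ with $\zeta_c\le z<\zeta_{c+1}$. Since $T\ge t/2$, Lemma \ref{basic}(c) shows that the table of $T$ contains an $(h,c)$-sketch.

If $h<H$, then $T^*=T$ and $z(t-T)<4h^2$. So $j\le k(T)+C_2h^2L$ for large $C_2$, and this sketch is not omitted. If $h=H$, Lemma \ref{due}(b) gives $\PP_z(A_T\mid A_{T^*})\ge1-4n^2\eta$. In both cases, using Lemma \ref{basic}(c),
\[
\PP_z(A_T,\ N(t)=j\mid A_{T^*})\ge\frac1{16M},\qquad\PP_z(A_T^{\mathsf c}\mid A_{T^*})\le4n^2\eta.
\]
It follows that $a_{T^*,t}(j)\le(1+O(M^3\eta))\,a_{T,t}(j)$. By \eqref{inv}, it also follows that $Y/Z\ge1/(64M)$.

Round $z$ up to the form $2^{i/M^2}$. This keeps it in $[\zeta_c,\zeta_{c+1}]$, keeps $D\ge h^2$ when $h>1$, and changes $Y/Z$ by a factor $1+O(1/M)$. The sketch therefore produces a candidate, and $\tilde a_t(j)$ is correct within a factor $e^{E+O(M^3\eta)}$.

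The errors add over the $O(M\beta)$ steps, so $E=O(M^4\beta\eta)\le\varepsilon/2$ throughout. This proves \eqref{inv}, and shows that $\tilde a_{r_n}(n)$ is a $(1+\varepsilon)$-approximation of $V(R)$.

The sequence $\tilde a_t$ is never stored. While building the new table, we recompute each term from the kept tables whenever it is needed. The memory consists of $O(L)$ tables, each with $O(HL^2)$ cells, each with $O(L)$ moments. Section 6 checks that $O(L)$ bits per number and polynomial time suffice. The total is $O(HL^5)$ bits.
\end{proof}

For lists of $\Theta(\log n)$ bits, at least as many as in Theorem \ref{lower}, and any $\varepsilon$ between $n^{-O(1)}$ and $1/2$, the optimal one-pass memory is therefore between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^5n)$ bits. This holds for both deterministic and randomized algorithms.

\section{Implementation}

We use floating-point numbers with $O(L)$ bits in both mantissa and exponent. The exponents fit because their magnitudes are polynomial in $n$ and $\beta$. Each moment is a sum of nonnegative terms, so it can be accumulated with relative error $\eta$.

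The same is true of the probabilities that are compared with $\eta$ to define windows and due indices. These errors are absorbed by the slack in \eqref{inv}, since the proof gives the factor $e^{1/4}$ where $2$ is allowed. To keep $T_{c+1}\le T_c$ under rounding, declare $c$ due when it or a larger index passes the computed test. Only indices in the range of the table need testing.

In Lemma \ref{eval} we always have $D=O(M)$, and the coefficients $f_d$ are needed only to absolute error $\eta/L$. They are obtained by differentiating \eqref{fourier} under the integral and taking a Riemann sum with $\eta^{-O(1)}$ nodes, in $O(L^2)$ workspace. Every loop has polynomial length and the loops are nested to bounded depth, so the running time is polynomial.

We have not optimized the running time or the power of the logarithm, and we have not run the algorithm. Its purpose is to show that the exponent in Theorem \ref{lower} cannot be raised.

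\end{document}
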